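\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}
\newcommand{\ma}[1]{\mathcal{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\huge The Limits of Local Verification in Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many measurements verification-based (VB) recovery needs in the sparse limit when the sensing matrix can be chosen freely. We call an algorithm $t$-local if each of its verifications is based on at most $t$ measurements. The LM algorithm is $1$-local and the SBB algorithm is $2$-local. We prove that, as the density of the signal tends to zero, the smallest oversampling ratio of $t$-local recovery tends to exactly $t/(t-1)$. In particular, the limit for SBB is $2$. At every fixed density, the smallest ratio lies between $1+c/t^5$ and $1+1/(t-1)$, where $c>0$ depends only on the density. Hence no algorithm of bounded locality approaches the information-theoretic limit, and the locality needed to come within $\epsilon$ of it is polynomial in $1/\epsilon$. The lower bounds hold for every sensing matrix, with arbitrary degrees, weights and short cycles, and for any number of iterations. They do not use density evolution. They follow from a compression theorem: a support of size $k$ that is recovered from $m$ measurements is determined by about $(t-1)(m-k)$ of its elements and $O(m)$ further bits.
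\end{abstract}

\section{Introduction}
The task in noiseless compressed sensing is to recover a signal $\bs{x}\in\mathbb{R}^n$ with $k$ non-zero elements from the measurements $\bs{y}=\bs{G}\bs{x}$, where $\bs{G}$ is an $m\times n$ \emph{sensing matrix}. The cost of a scheme is expressed by its \emph{oversampling ratio} $m/k$. If the support is random and the non-zero values are continuous, any ratio above one suffices in principle, and no ratio below one does \cite{WV10}.

\emph{Verification-Based} (VB) algorithms \cite{LM05,SBB06} are among the simplest recovery methods. They inspect one or two measurements, deduce the exact values of some signal elements, subtract these from the measurements, and repeat. The two standard members of the class are called LM and SBB. Eftekhari, Heidarzadeh, Banihashemi and Lambadaris \cite{EHBL11} gave a density evolution analysis of their node-based versions over random biregular graphs. They compared the resulting oversampling ratios with the limit of \cite{WV10}, and observed that better graphs give better thresholds. This raises two questions. How much can be gained by designing the matrix? And how much more can be gained from rules that inspect three or more measurements?

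We answer both questions in the sparse limit. Let $r_t(\alpha)$ be the smallest oversampling ratio at density $\alpha$, over all sensing matrices and all verification rules that inspect at most $t$ measurements at a time. We show that, for $t\geq2$,
\[
\lim_{\alpha\to0}r_t(\alpha)=\frac{t}{t-1},
\]
and that $r_t(\alpha)>1$ for every $t$ and every $\alpha\in(0,1)$. For SBB the limit is $2$. Thus, in the sparse limit, this algorithm needs as many measurements for a typical support as a Vandermonde matrix needs for the worst one.\footnote{The lower bounds concern algorithms that work with exact linear relations. Methods that use signs or magnitudes, such as interval passing, linear programming and approximate message passing, are outside their scope.}

\section{Previous Works and Motivation}
Luby and Mitzenmacher \cite{LM05} introduced verification decoding for the symmetric channel over a large alphabet. They left open whether suitable graphs make it achieve capacity (see the account in \cite{ZP11}). Capacity was later approached by changing the decoder \cite{SW04,ZP11}, for instance by passing lists of unbounded size. The sudocodes of \cite{SBB06} use the same rules for compressed sensing. Zhang and Pfister \cite{ZP12} showed that regular graphs allow an oversampling ratio of $3$ in the sparse limit, and the sparse-graph codes of \cite{LYPPR} approach $2$. At positive densities, ratios below $2$ are possible: \cite{EHBL11} reports $1.94$ for SBB over $(3,6)$ graphs. Irregular graphs \cite{EBL12} and spatial coupling \cite{KP10} give further gains.

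The thresholds in these works belong to particular ensembles, and their analysis requires a locally tree-like graph. Such an analysis cannot rule out a better matrix. In fact, the SBB rule in \cite{EHBL11} has a part that adds power only in the presence of cycles of length four (see also \cite{WY13}). With short cycles and large degrees, two measurements can share many non-zero elements that cancel in their difference, and the number of useful comparisons per measurement is unbounded. We are not aware of an earlier bound that separates SBB from the information-theoretic limit over all matrices.

Our main contribution is such a bound, for every $t$. Its proof is a sample compression argument in the sense of \cite{LW86}. It uses sunflowers \cite{ER60}, a random set of measurements that accounts for many others, as in \cite{KT00}, and small hitting sets built by sampling and correction, as in \cite{HW87,V10}. The matching construction uses known ideas: small component codes on a spatially coupled graph \cite{JPN17,W21}, analyzed by an area argument \cite{YJNP14}. We include its short proof for completeness.

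\section{Background}
\subsection{Sensing Graphs and Inputs}
The columns of $\bs{G}$ are the \emph{variable nodes}, indexed by $[n]=\{1,\ldots,n\}$, and its rows are the \emph{check nodes}, indexed by $[m]$. A check and a variable are neighbors if the corresponding entry is non-zero. We make no assumption on this graph or on its weights.

The signal elements are independent. Each is zero with probability $1-\alpha$, and is otherwise drawn from a continuous distribution. We denote the support by $S$. Given its size $k$, the support is uniform among the subsets of $[n]$ of size $k$.

Logarithms are natural. We write $\binom{N}{\leq s}$ for the number of subsets of an $N$-element set with at most $s$ elements. We use the bounds $\binom{N}{\leq s}\leq(eN/s)^s$ for real $0<s\leq N$, and $\binom{n}{k}\geq(n/k)^k$.

\subsection{VB Algorithms and Verification Rules}
The \emph{residual} of a check is its measurement minus the contribution of the variables verified so far. The rules of \cite{EHBL11} are as follows.
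\begin{itemize}
\item Zero Check Node (ZCN): a check with zero residual verifies its unverified neighbors as zero.
\item Degree One Check Node (DOCN): a check with a single unverified neighbor determines that neighbor.
\item Equal Check Nodes (ECN): suppose the weights are one and several checks have a common non-zero residual. A variable adjacent to some but not all of them is verified as zero. If just one variable is adjacent to all of them, it receives the common value. With general weights, a variable compares the residuals of its checks after dividing them by its edge weights.
\end{itemize}
LM uses the first two rules, and SBB uses all three. Since the non-zero values are continuous, a fixed linear combination of them, with some non-zero coefficient, vanishes with probability zero. As usual, we exclude these accidental cancellations.

\section{Local Interpretation of VB Recovery Algorithms}
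\subsection{Definitions and Setup}
A \emph{form} is a vector $\lambda\in\mathbb{R}^m$, regarded as a linear combination of the checks. Its support $\supp\lambda\subseteq[m]$ is the set of checks that it uses. It is \emph{$t$-sparse} if $|\supp\lambda|\leq t$. Its coefficient at a variable $v$ is $\lambda(v)=(\lambda^{\mathsf T}\bs{G})_v$, and its set of \emph{neighbors} is $N(\lambda)=\{v:\lambda(v)\neq0\}$. A form \emph{vanishes on} a set of variables if it has no neighbor in that set.

Let $U$ be the set of unverified variables, initially $[n]$. Consider two rules, in which $\lambda$ is any $t$-sparse form.
\begin{itemize}
\item[(Z)] If $\lambda$ vanishes on $S\cap U$, remove $N(\lambda)$ from $U$.
\item[(D)] If $N(\lambda)\cap U=\{v\}$, remove $v$ from $U$.
\end{itemize}
An algorithm is \emph{$t$-local} if all its verifications can be obtained by these rules. LM is $1$-local. SBB is $2$-local, since ECN is obtained by applying (Z) to weighted differences of two checks and then applying (D).

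The two rules extract everything that $t$ residuals determine. To see this, fix a set $C$ of at most $t$ checks and restrict the columns to $C$. Let $W$ be the span of the columns in $S\cap U$, and let $U'$ be the set of unverified variables whose columns lie in $W$. Rule (Z) verifies $U\setminus U'$. Rule (D) then verifies each $v\in U'$ whose column is outside the span of the other columns in $U'$. For any other $v\in U'$, some vector $\bs{z}$ supported on $U'$ has $z_v\neq0$ and contributes zero to the checks in $C$. For small $\theta$, the signal $\bs{x}+\theta\bs{z}$ has the same residuals on $C$ and the same space $W$. So $x_v$ is not determined, even if $W$ is disclosed.

We call $S$ \emph{$t$-recoverable} if some sequence of applications of (Z) and (D) verifies all its elements. A sequence that is valid for $S$ is valid for every subset of $S$. Hence any set of non-zero variables verified in one run is itself $t$-recoverable.

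Finally, $r_t(\alpha)$ is the infimum of all $r$ with the following property: there are matrices with $\limsup_n m/(\alpha n)\leq r$, and a $t$-local algorithm, for which the number of non-zero variables left unverified, divided by $n$, tends to zero in probability. Success in the sense of density evolution implies this property.

\subsection{A Canonical Run}
We fix the order of verification. Suppose that $v_1,\ldots,v_i\in S$ have been verified, and put $T_i=S\setminus\{v_1,\ldots,v_i\}$. Let $E_i$ be the span of the $t$-sparse forms that vanish on $T_i$. Let $U_i$ be the set of variables, other than $v_1,\ldots,v_i$, at which every form in $E_i$ has coefficient zero. Thus $T_i\subseteq U_i$.

If some $t$-sparse form has exactly one neighbor in $U_i$, we choose such a form $\lambda_{i+1}$ by a fixed rule that depends only on $U_i$, and call this neighbor $v_{i+1}$. It belongs to $T_i$, since otherwise $\lambda_{i+1}$ would be in $E_i$ and would vanish on $U_i$. We refer to $i$ as the \emph{time}.

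\begin{lemma}\label{run}
Let $S$ be $t$-recoverable, with $|S|=k$. Then the run continues until time $k$, and $k\leq m$. Moreover, there are at most $m-k$ forms, called \emph{surprises}, each attached to a time, with the following properties. A surprise of time $i$ is $t$-sparse and vanishes on $T_i$. The space $E_i$ is spanned by $\lambda_1,\ldots,\lambda_i$ and the surprises of times at most $i$.
\end{lemma}
\begin{proof}
If the run stops at time $i$, then neither rule can remove an element of $U_i$ from a set $U\supseteq U_i$. Recoverability then forces $T_i=\emptyset$.

The spaces $E_i$ increase, and $\lambda_i\in E_i\setminus E_{i-1}$. At time $0$, choose a basis of $E_0$ consisting of $t$-sparse forms. At time $i\geq1$, add $\lambda_i$, and complete the basis to one of $E_i$ with $t$-sparse forms. The basis vectors other than the $\lambda_i$ are the surprises. Their number is $\dim E_k-k\leq m-k$.
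\end{proof}

The surprises and their times determine $S$. The problem is to describe them cheaply, although each may use any of about $m^t$ sets of checks.

\section{Asymptotic Analysis Framework}
\subsection{Thresholds and Compression of Supports}
\begin{theorem}\label{main}
For every $t\geq2$,
\[
\lim_{\alpha\to0}r_t(\alpha)=\frac{t}{t-1}.
\]
For every $\alpha\in(0,1)$ there is $c(\alpha)>0$ such that
\[
1+\frac{c(\alpha)}{t^5}\leq r_t(\alpha)\leq1+\frac1{t-1},
\]
where the lower bound holds for all $t\geq1$ and the upper bound for all $t\geq2$.
\end{theorem}

Both lower bounds come from the following count, which involves no probabilistic model.

\begin{theorem}\label{count}
There is an absolute constant $c_1$ with the following property. Let $t\geq1$, $0<\delta<1$ and $\Lambda=(2/\delta)^{c_1t^4}$. For every $m\times n$ matrix and every $1\leq k\leq m$, the number of $t$-recoverable sets of size $k$ is at most
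\[
e^{\delta m}\binom{n}{\leq\delta m}^{2}\binom{n}{\leq(t-1)(m-k)}\binom{\lceil\Lambda\rceil m}{\leq t(m-k)}.
\]
\end{theorem}

The third factor is the main one. It charges $t-1$ elements of the support to each surprise. The proof uses only linear algebra, and is valid over any field.

The plan is to disclose a small subset $X$ of the support. From $X$, one can build a list of $O(m)$ forms such that each surprise is essentially a combination of $t$ of them. For a good choice of $X$, each listed form has a bounded number of non-zero neighbors left. The forms that make up a surprise can then be found by following $t-1$ further disclosed elements.

Until the end of Section~\ref{proofcount}, we fix a $t$-recoverable set $S$ of size $k$, together with its canonical run.

\subsection{A Short List of Forms}
Many checks may have a long part in common, and then the number of relations among them is not linear in $m$. We handle this by setting aside a few checks, called \emph{hubs}. The next lemma selects them.

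\begin{lemma}\label{select}
Let $1\leq j\leq t$ and $b\geq16^t$ be integers. There is a rule that reads a finite sequence of $j$-element subsets of $[m]$ and decides whether to select each term, using only that term and the earlier ones, such that:
\begin{enumerate}
\item[(i)] at most $b^{2t^2-1}m$ terms are selected;
\item[(ii)] there is a set $R'\subseteq[m]$, depending on the sequence, with $|R'|\leq2m/b$, such that for every term $C$ disjoint from $R'$, some selected term $C'$, not later than $C$, satisfies $\emptyset\neq C'\setminus R'\subseteq C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $D=b^{2t}$ and $D_a=(tD)^{j-a}$ for $1\leq a\leq j$. A non-empty set $Q$ of size at most $j$ becomes \emph{full} once it is contained in $D_{|Q|}$ selected terms. Select a term if and only if it contains no full set. Then no $Q$ is ever contained in more than $D_{|Q|}$ selected terms. Since $D_1\leq b^{(2t+1)(t-1)}\leq b^{2t^2-1}$, this proves (i).

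Suppose that $Q$ becomes full and $a=|Q|<j$. Consider the $D_a$ \emph{petals} $C'\setminus Q$, where $C'$ is a selected term containing $Q$. Each petal has at most $t$ elements, and each element lies in at most $D_{a+1}$ petals. So we can greedily choose $D_a/(tD_{a+1})=D$ pairwise disjoint petals.

Put each element of $[m]$ into $R'$ independently with probability $1/b$. Call $Q$ \emph{bad} if none of its $D$ petals is contained in this random set. This has probability at most $(1-b^{-t})^D\leq e^{-b^t}$. Full sets are subsets of selected terms, so there are at most $b^{2t^2}m$ of them. Since $(2t^2+1)\ln b\leq b^t$, the expected number of bad sets is at most $m/b$. Add one element of each bad set to $R'$. Some outcome has $|R'|\leq2m/b$.

Let $C$ be a term disjoint from $R'$. If $C$ or an earlier copy of it is selected, take that term as $C'$. Otherwise, when $C$ is read, it contains a full set $Q$ with $|Q|<j$. This set is disjoint from $R'$, so it is not bad. Hence an earlier selected term satisfies $C'\setminus R'=Q$.
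\end{proof}

For $X\subseteq S$, let $P_i=P_i(X)$ be the set of $t$-sparse forms that vanish on $X\cap T_i$. These sets increase with $i$ and are closed under scaling.

\begin{lemma}\label{list}
Let $X\subseteq S$ and let $b\geq16^t$ be an integer. There are sets of checks $\emptyset=R_t\subseteq\cdots\subseteq R_0=R$, with $|R|\leq2tm/b$, and lists of forms $\ma{L}_0\subseteq\cdots\subseteq\ma{L}_k=\ma{L}$, with $|\ma{L}|\leq b^{2t^2}m$, such that:
\begin{enumerate}
\item[(i)] each form in $\ma{L}_i$ is a sum of at most $2^t$ members of $P_i$;
\item[(ii)] each $\lambda\in P_i$ is a linear combination of at most $t$ forms in $\ma{L}_i$, plus a form supported in $R$;
\item[(iii)] $\ma{L}_i$ is determined by $b$, the sets $R_j$, and $P_0,\ldots,P_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a non-zero member of $P_i$ \emph{minimal} if its support is minimal under inclusion among the non-zero members of $P_i$. Two minimal members with the same support are proportional, and we scale them so that the first non-zero entry is one. By successive cancellation of coordinates, each $\lambda\in P_i$ is a combination of minimal members supported in $\supp\lambda$.

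Form a finite sequence by writing, for $i=0,\ldots,k$, the minimal members of $P_i$ in a fixed order, each stamped with the time $i$. We pass this sequence through stages $j=t,t-1,\ldots,1$, preserving its order and its stamps. On entering stage $j$, a form with stamp $i$ will use at most $j$ checks outside $R_j$, and will be a sum of at most $2^{t-j}$ members of $P_i$. This is true for $j=t$.

At stage $j$, apply Lemma~\ref{select} to those sets $\supp\lambda\setminus R_j$ that have exactly $j$ elements. A selected form enters the list at the time given by its stamp. Put $R_{j-1}=R_j\cup R'$. A form that uses fewer than $j$ checks outside $R_{j-1}$ is passed on unchanged. For any other form $\lambda$, Lemma~\ref{select} gives a form $\mu$, selected at this stage and not later than $\lambda$, with
\[
\emptyset\neq\supp\mu\setminus R_{j-1}\subseteq\supp\lambda.
\]
Take the first such $\mu$, and pass on $\lambda-a\mu$, where $a$ is chosen to cancel the first coordinate in $\supp\mu\setminus R_{j-1}$. The result uses at most $j-1$ checks outside $R_{j-1}$, and is a sum of at most $2^{t-j+1}$ members of $P_i$.

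The size bounds, (i) and (iii) follow from the construction. After the last stage, every form is supported in $R$. No subtraction introduces a new check outside $R$. Therefore, modulo forms supported in $R$, each $\lambda\in P_i$ is a combination of forms in $\ma{L}_i$ that are supported in $\supp\lambda\cup R$. Modulo forms supported in $R$, these span a space of dimension at most $t$. So at most $t$ of them suffice, which proves (ii).
\end{proof}

\subsection{Nets and Bounded Overlaps}
We call $X\subseteq S$ a \emph{$K$-net} if, for every $i$, each member of $P_i(X)$ has at most $K$ neighbors in $T_i$.

Let $X$ be a $K$-net, where $K$ is a positive integer. Apply Lemma~\ref{list} with
\[
b=16^tK^2.
\]
If $\mu$ enters the list at time $i$, put $\Gamma(\mu)=N(\mu)\cap T_i$. By Lemma~\ref{list}(i), $|\Gamma(\mu)|\leq2^tK$. Put $q=t2^t+1$. Let $H_i$ be the span of the forms that are supported in $R$ and are sums of at most $q$ members of $P_i$. By Lemma~\ref{list}(i) and (ii), each $\lambda\in P_i$ can be written as
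\begin{equation}\label{decomp}
\lambda=\omega+\sum_{j=1}^{s}a_j\mu_j,\qquad \omega\in H_i,\quad \mu_j\in\ma{L}_i,\quad s\leq t,
\end{equation}
with distinct $\mu_j$ and non-zero $a_j$.

Given $Y\subseteq S$, call two listed forms \emph{adjacent} if their sets $\Gamma$ have a common element outside $Y$. A \emph{cluster} is a non-empty connected set of at most $t$ listed forms.

\begin{lemma}\label{overlap}
There is $Y\subseteq S$ with $|Y|\leq m/K$ such that, for every $i$, all forms in $H_i$ vanish on $T_i\setminus Y$, and the number of clusters is at most $b^{3t^3}m$.
\end{lemma}
\begin{proof}
The spaces $H_i$ increase and have dimension at most $|R|$. Build a basis in the order of time, using the forms that define $H_i$. A basis vector added at time $i$ has at most $qK$ neighbors in $T_i$. Put these neighbors into $Y$. This gives the vanishing property.

The sets $\Gamma(\mu)$ have total size at most $2^tKb^{2t^2}m$. Also put into $Y$ every element that lies in more than $2^tKb^{2t^2+1}$ of them. Then
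\[
|Y|\leq qK|R|+\frac{m}{b}\leq\frac{8^tKm}{b}\leq\frac{m}{K}.
\]
Each listed form is now adjacent to at most $4^tK^2b^{2t^2+1}\leq b^{2t^2+2}$ others. A cluster can be ordered so that each member after the first is adjacent to an earlier one. Hence the number of clusters is at most
\[
|\ma{L}|\,t!\,b^{(2t^2+2)(t-1)}\leq b^{2t^3+3t-2}m\leq b^{3t^3}m.\qedhere
\]
\end{proof}

A union bound over all sets of $t$ checks would give a small net only for $K$ of order $\ln m$. We need $K$ to be independent of $m$. We obtain this by using the structure provided by one net to build a better one.

\begin{lemma}\label{net}
There is an absolute constant $c_0\geq64$ such that, for every integer $K\geq c_0t^{10}$, there is a $K$-net with at most $8m/\sqrt K$ elements.
\end{lemma}
\begin{proof}
We show that, for $K\geq c_0t^{10}$, any $K$-net $X$ can be extended to a $(K/2)$-net by adding at most $3m/\sqrt K$ elements. This suffices. The empty set is a $2^jK$-net for large $j$, and $\sum_{j\geq1}3m/\sqrt{2^jK}\leq8m/\sqrt K$.

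Apply Lemmas~\ref{list} and~\ref{overlap} to $X$. A \emph{pattern} of a cluster $\ma{C}$ is a set $(N(\nu)\cap T_i)\setminus Y$, where $\nu$ is a linear combination of the members of $\ma{C}$, and $\ma{C}\subseteq\ma{L}_i$. All patterns of $\ma{C}$ lie in $V=\bigcup_{\mu\in\ma{C}}\Gamma(\mu)\setminus Y$, and $|V|\leq t2^tK<b$.

We count the patterns. For $v\in V$, put $g_v=(\mu(v))_{\mu\in\ma{C}}$. The set of $v\in V$ with $\nu(v)=0$ is determined by the span of its vectors $g_v$, and hence by at most $t$ of its elements. The set $V\cap T_i$ takes at most $b$ values. So a cluster has at most $b^{t+1}$ patterns, and there are at most $b^{5t^3}m$ patterns in all.

Sample each element of $S$ independently with probability $1/\sqrt K$. Then add one element from each pattern of size greater than $K/(2t)$ that the sample misses. Since $k\leq m$, the expected size of the resulting set $Z$ is at most
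\[
\frac{m}{\sqrt K}+b^{5t^3}m\,e^{-\sqrt K/(2t)}\leq\frac{2m}{\sqrt K}.
\]
The inequality holds if $\sqrt K\geq28t^5+21t^4\ln K$, and this is true for $K\geq c_0t^{10}$ when $c_0$ is large enough. Fix an outcome with $|Z|\leq2m/\sqrt K$, and put $X'=X\cup Y\cup Z$.

Let $\lambda\in P_i(X')\subseteq P_i(X)$, and write it as in \eqref{decomp}. It has no neighbor in $Y\cap T_i$, and it agrees with $\sum_ja_j\mu_j$ on $T_i\setminus Y$. Split the $\mu_j$ into connected components under adjacency. Different components have no common neighbor in $T_i\setminus Y$. Thus $N(\lambda)\cap T_i$ is a disjoint union of at most $t$ patterns. None of them meets $Z$, so each has at most $K/(2t)$ elements. Hence $X'$ is a $(K/2)$-net.
\end{proof}

\subsection{Proof of Theorem~\ref{count}}\label{proofcount}
Put $K=\lceil c_0t^{10}\delta^{-2}\rceil$. Take the net $X$ of Lemma~\ref{net}, and the corresponding $R_j$, $\ma{L}_i$, $H_i$ and $Y$. Then $|X|\leq\delta m$ and $|Y|\leq\delta m$. We construct a description of $S$, and then show that it determines $S$.

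\emph{1) Disclosed elements.} Let $\lambda$ be a surprise of time $i$. It belongs to $P_i$, so we can write it as in \eqref{decomp}. If $s=0$, we do nothing. Otherwise, $\sum_ja_j\mu_j=\lambda-\omega$ vanishes on $T_i\setminus Y$. Hence the matrix
\[
\bigl(\mu_j(v)\bigr),\qquad 1\leq j\leq s,\quad v\in T_i\setminus Y,
\]
has rank at most $s-1\leq t-1$. Let $B_\lambda\subseteq T_i\setminus Y$ index a basis of its columns. Then
\begin{equation}\label{basis}
\parbox{0.82\columnwidth}{every combination of $\mu_1,\ldots,\mu_s$ that vanishes on $B_\lambda$ vanishes on $T_i\setminus Y$.}
\end{equation}
Let $B$ be the union of the sets $B_\lambda$ over all surprises. By Lemma~\ref{run}, $|B|\leq(t-1)(m-k)$.

\emph{2) Candidates.} A \emph{candidate of time $i$} is a set of at most $t$ forms in $\ma{L}_i$ with two properties. First, it is connected when forms with a common neighbor in $B\cap T_i$ are joined. Second, one of its members enters the list at time $i$ or has $v_i$ as a neighbor.

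Every candidate is a cluster, because $B$ is disjoint from $Y$. A given cluster is a candidate at no more than $t(2^tK+1)\leq b$ times. So there are at most $b^{4t^3}m$ candidates over all times. For a suitable absolute constant $c_1$, we have $b^{4t^3}\leq\Lambda$. Number the candidates in the order of time, breaking ties by a fixed rule.

For a candidate $\ma{C}$ of time $i$, let $F(\ma{C},i)$ be the space of combinations of its members that vanish on $B\cap T_i$.

\emph{3) Marks.} Return to a surprise $\lambda$ of time $i$. Split $\mu_1,\ldots,\mu_s$ into connected components, joining forms that have a common neighbor in $B_\lambda$. For a component $\ma{C}$, let $\nu_{\ma{C}}$ be the part of $\sum_ja_j\mu_j$ that it contributes. Each element of $B_\lambda$ is a neighbor of at most one component. So $\nu_{\ma{C}}$ vanishes on $B_\lambda$, and by \eqref{basis} it vanishes on $T_i\setminus Y$.

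Let $i'\leq i$ be the last time at which a member of $\ma{C}$ enters the list or has $v_{i'}$ as a neighbor. Then $\ma{C}$ is a candidate of time $i'$, and we \emph{mark} it. The members of $\ma{C}$ have the same neighbors in $T_{i'}$ as in $T_i$. Since $B_\lambda\subseteq B\cap T_{i'}\subseteq T_{i'}\setminus Y$, it follows that $\nu_{\ma{C}}\in F(\ma{C},i')$. It also follows, by \eqref{basis}, that all forms in $F(\ma{C},i')$ vanish on $T_{i'}\setminus Y$.

At most $t(m-k)$ candidates are marked in total.

\emph{4) Reconstruction.} The description of $S$ consists of $X$, $Y$, $B$, the sets $R_j$, and the numbers of the marked candidates. We show by induction that it determines the run.

Suppose that $v_1,\ldots,v_i$ and $\lambda_1,\ldots,\lambda_i$ are known. Then the intersections of $X$, $Y$ and $B$ with $T_0,\ldots,T_i$ are known. So are $P_0,\ldots,P_i$, the space $H_i$, and, by Lemma~\ref{list}(iii), the lists $\ma{L}_0,\ldots,\ma{L}_i$. Hence we know the candidates up to time $i$, their numbers, and which of them are marked.

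Let $F_i$ be the span of $H_i$, of $\lambda_1,\ldots,\lambda_i$, and of the spaces $F(\ma{C},i')$ of the marked candidates with $i'\leq i$. All forms in $F_i$ vanish on $T_i\setminus Y$. Each surprise of time at most $i$ equals $\omega+\sum_{\ma{C}}\nu_{\ma{C}}$ and therefore lies in $F_i$. By Lemma~\ref{run}, $E_i\subseteq F_i$. Consequently, a $t$-sparse form vanishes on $T_i$ if and only if it lies in $F_i$ and vanishes on $Y\cap T_i$. This determines $E_i$, then $U_i$, and then $\lambda_{i+1}$ and $v_{i+1}$. After $k$ steps we know $S$.

\emph{5) Counting.} The sets $R_j$ are specified by recording each element of $R$ with the stage at which it was added. This is a subset of $[m]\times[t]$ of size at most $2tm/b$. The number of possibilities is at most
\[
(eb/2)^{2tm/b}\leq e^{2tm/\sqrt b}\leq e^{\delta m}.
\]
The choices of $X$, $Y$, $B$ and the marks give the other factors in Theorem~\ref{count}.\hfill$\square$

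\subsection{Lower Bounds on the Oversampling Ratio}
Theorem~\ref{count} gives strong converses at finite length, which also allow a few elements to remain unverified.

\begin{theorem}\label{converse}
The following statements hold for every $m\times n$ matrix and every $t$-local algorithm, when $S$ is uniform among the sets of size $k\geq1$.
\begin{enumerate}
\item[(i)] For $t\geq2$ and $0<\eta<1/(t-1)$, there is $\alpha_0(t,\eta)>0$ with the following property. If $k\leq\alpha_0n$ and $m\leq(t/(t-1)-\eta)k$, then the probability that at most $\eta k/(4t)$ elements of $S$ remain unverified is at most $(k/n)^{\eta k/4}$.
\item[(ii)] For $0<\beta<1$, there is $c(\beta)>0$ with the following property, for all $t\geq1$. If $k\leq(1-\beta)n$ and $m\leq(1+ct^{-5})k$, then the probability that at most $ct^{-5}k$ elements of $S$ remain unverified is at most $(k/n)^{k/2}$.
\end{enumerate}
\end{theorem}
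\begin{proof}
Suppose that $m\leq(1+\epsilon)k$ with $\epsilon\leq1$. Let $M$ be the number of supports for which at most $\rho k$ elements can be left unverified, where $0<\rho<1$. Each of them is the union of a $t$-recoverable set of size $k-\lfloor\rho k\rfloor$ and a set of size $\lfloor\rho k\rfloor$.

Put $\sigma=\epsilon+\rho$ and $g(z)=z\ln(e/z)$, with $g(0)=0$. If $(t-1)\sigma\leq1$ and $\delta\leq1/2$, Theorem~\ref{count} gives
\begin{equation}\label{exponent}
\ln M\leq k\Bigl[\bigl(\rho+4\delta+(t-1)\sigma\bigr)\ln\frac nk+\Xi\Bigr],
\end{equation}
where
\begin{align*}
\Xi={}&g(\rho)+2\delta+2g(2\delta)+g((t-1)\sigma)\\
&+g(t\sigma)+t\sigma\ln(4\Lambda).
\end{align*}
Note that $\Xi$ does not depend on $n$ or $k$. The total number of supports is at least $(n/k)^k$.

For (i), take $\epsilon=1/(t-1)-\eta$, $\rho=\eta/(4t)$ and $\delta=\eta/16$. The coefficient of $\ln(n/k)$ in \eqref{exponent} is at most $1-\eta/2$. Choose $\alpha_0$ so that $\Xi\leq(\eta/4)\ln(1/\alpha_0)$.

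For (ii), note that $\ln(n/k)\geq\beta$. Choose $\delta\leq1/32$ such that $2\delta+2g(2\delta)\leq\beta/8$, and take $\epsilon=\rho=ct^{-5}$. Then $t\sigma=2ct^{-4}$ and $t\sigma\ln\Lambda=2cc_1\ln(2/\delta)$. So all the other terms of $\Xi$ tend to zero with $c$, uniformly in $t$. For small $c$, the coefficient of $\ln(n/k)$ is at most $1/4$, and $\Xi\leq\beta/4$. Hence $M\leq(n/k)^{k/2}$.
\end{proof}

Under the input model, $|S|/n\to\alpha$ in probability. Conditioning on $|S|$ and applying Theorem~\ref{converse} proves both lower bounds in Theorem~\ref{main}.

Theorems~\ref{count} and~\ref{converse} hold over every field. They therefore apply to parity-check matrices for the symmetric channel, in the large-alphabet model of \cite{LM05} where false verification is neglected. In that model, no sequence of linear codes achieves capacity under either decoder of \cite{LM05}, or under any other $t$-local decoder with $t$ fixed, at any error probability in $(0,1)$.

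\section{Matching Constructions}
It remains to prove the upper bound in Theorem~\ref{main}.

\begin{theorem}\label{achieve}
Let $t\geq2$ and $\eta>0$. For all sufficiently large $k$ and all $n\geq k$, there is a random matrix with $m\leq(t/(t-1)+\eta)k$ rows, and with bounded expected column degree, that has the following property. For each support of size at most $k$, a $t$-local algorithm recovers the entire signal with probability tending to one as $k\to\infty$, uniformly in $n$ and in the support. For $t=2$, the SBB algorithm does so.
\end{theorem}
\begin{proof}
It suffices to treat supports of size $k$. Choose distinct non-zero reals $z_v$, for $v\in[n]$. A \emph{bin} is a group of $t$ checks. A variable $v$ that joins a bin has the weights $1,z_v,\ldots,z_v^{t-1}$ in these checks. Forms on a bin then correspond to polynomials of degree less than $t$.

Suppose that a bin contains at most $t-1$ unverified non-zero variables. The polynomial whose roots are their points $z_v$ verifies all the zero variables of the bin by (Z). Interpolation then verifies the non-zero ones by (D). The algorithm finds this polynomial by testing the residuals of the finitely many choices of roots. For $t=2$, these steps are ZCN and the weighted ECN rule.

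\emph{1) Coupled bins.} Fix $0<\gamma<t-1$ and $\epsilon>0$. The constants $d$, $w$ and $L$ are chosen below. Place $J=\lceil k/(\gamma L)\rceil$ bins at each of the positions $1,\ldots,L+w-1$. Each variable independently chooses a uniform position $i\in[L]$, and joins each bin at positions $i,\ldots,i+w-1$ independently with probability $d/(wJ)$.

Consider the graph between $S$ and the bins. As $k\to\infty$, the neighborhoods of fixed depth of two elements of $S$ converge jointly to independent multi-type Poisson trees. Let $\psi(u)$ be the probability that a Poisson variable with mean $u$ is less than $t-1$. On the tree, the probability $p_i^{(\ell)}$ that a root at position $i$ is not verified in $\ell$ rounds of upward messages satisfies
\begin{align*}
u_j^{(\ell)}&=\frac{\gamma d}{w}\sum_{i=j-w+1}^{j}p_i^{(\ell)},\\
p_i^{(\ell+1)}&=\exp\Bigl(-\frac dw\sum_{j=i}^{i+w-1}\psi\bigl(u_j^{(\ell)}\bigr)\Bigr),
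\end{align*}
where $p_i^{(0)}=1$ for $i\in[L]$, and $p_i^{(\ell)}=0$ for $i\notin[L]$. By Chebyshev's inequality, the fraction of $S$ unverified after $\ell$ rounds is at most $\max_ip_i^{(\ell)}+o(1)$ with probability tending to one.

The recursion is monotone, so it is bounded above by its version with $L=\infty$. In that version, the iterates are non-decreasing in $i$, and they decrease in $\ell$ to a fixed point $(p_i,u_j)$. Put $p_\infty=\lim_ip_i$. Exchanging the order of summation gives
\[
\sum_{j\geq1}\psi(u_j)(u_j-u_{j-1})=\gamma\sum_{i\geq1}(p_i-p_{i-1})\ln\frac1{p_i}\leq\gamma,
\]
since the last sum is a lower Riemann sum for $\int_0^1\ln(1/p)\,dp=1$. The function $\psi$ decreases from $1$, and $0\leq u_j-u_{j-1}\leq\gamma d/w$. Therefore
\[
\int_0^{\gamma dp_\infty}\psi(u)\,du\leq\gamma+\frac{\gamma d}{w}.
\]
Now $\int_0^\infty\psi(u)\,du=t-1>\gamma$. Choosing first $d$ and then $w$ large enough forces $p_\infty<\epsilon$. So, for every fixed $L$, at most $k_0=3\epsilon k$ elements of $S$ remain unverified with probability tending to one.

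\emph{2) Final bins.} Add three groups of $\lceil3k_0\rceil$ bins each. Every variable independently joins one uniform bin in each group. These choices are independent of the elements left by the first part.

If the algorithm stops before verifying all of $S$, then some $s\geq2$ of those elements meet at most $s/2$ bins in each group. For a given set of $s$ elements, this has probability at most $(es/(6k_0))^{3s/2}$. A union bound gives the failure probability
\[
\sum_{2\leq s\leq k_0}\Bigl(e^{5/2}\,6^{-3/2}\sqrt{s/k_0}\Bigr)^{s},
\]
which tends to zero because $e^{5/2}6^{-3/2}<0.83$. Once $S$ is verified, ZCN verifies all other variables.

The number of checks is at most
\[
\Bigl(\frac t\gamma\Bigl(1+\frac wL\Bigr)+27t\epsilon\Bigr)k+O(1).
\]
Taking $\gamma$ close to $t-1$, $\epsilon$ small and $L$ large completes the proof.
\end{proof}

Applying Theorem~\ref{achieve} with $k$ slightly larger than $\alpha n$, and fixing a good matrix by averaging, gives $r_t(\alpha)\leq t/(t-1)$. This completes the proof of Theorem~\ref{main}.

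Theorems~\ref{converse}(i) and~\ref{achieve} also cover sublinear sparsity. Whenever $k\to\infty$ and $k=o(n)$, $t$-local recovery has a sharp threshold at $m=tk/(t-1)$. In particular, the ratio $2$ of \cite{LYPPR} cannot be improved by any matrix without enlarging the rules beyond two measurements.

At a fixed density, Theorem~\ref{main} shows that the least locality that allows the ratio $1+\epsilon$ is $\Omega(\epsilon^{-1/5})$ and $O(\epsilon^{-1})$. We have not determined $r_t(\alpha)$ exactly at fixed $\alpha$, and we do not know whether $r_t(\alpha)-1$ has order $1/t$ there.

\end{document}
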